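\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defi}[thm]{Definition}
\newtheorem{question}[thm]{Question}
\newtheorem{remark}[thm]{Remark}
\newenvironment{rmk}{\begin{remark}\em}{\end{remark}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\FF}{\mathbb{F}}

\begin{document}
\title{Superlinear subpacketization of constant-rate\\
symmetric uncoded caching\\
with a fixed cache rate and many files}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a symmetric uncoded caching scheme with $K$ users and $N$ files, each file is cut into $F$ subfiles and a user stores the same fraction $M/N$ of every file. Do Duc, Shao and Xing asked whether such a scheme can have asymptotically optimal rate with $F$ linear in $K$. At a fixed cache rate, the $(6,3)$-theorem of Ruzsa and Szemer\'edi rules this out for placement delivery arrays. That argument depends on the special form of their transmissions and says nothing about other ways to deliver the files.

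We prove that if $N\geq K$ and $M/N=1-\rho$ is fixed in $(0,1)$, then the answer is no for every delivery method, linear or not. Under these assumptions, $F=O(K)$ forces the rate to be at least $(\log^*K)^{(1-o(1))\log^*K}$, and any constant rate below $\rho/(1-\sqrt\rho)^2$ forces $F=\Omega(K\log K)$. The second bound covers all asymptotically optimal schemes. If the delivery is also linear, then for each $k\geq2$ any constant rate below $\rho/(1-\rho^{1/k})^k$ forces $F=\Omega(K\log^{(k-1)}K)$. The proofs use only submodularity and sampling. They also show that a graph on $\nu$ vertices which is decomposed into induced matchings of size $\alpha\nu$, for a fixed $\alpha>1/8$, has $O(\nu/\log\nu)$ such matchings. Fox, Huang and Sudakov proved this for $\alpha>1/5$.
\end{abstract}

\section{Introduction}
In the caching problem of Maddah-Ali and Niesen \cite{mn}, a server holding $N$ files is joined to $K$ users by a shared error-free link, and each user has room for $M$ files. A scheme works in two phases.
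\begin{enumerate}
\item \emph{Placement.} Every file is cut into $F$ subfiles of equal size and the caches are filled. The number $F$ is the \textbf{subpacketization level} and $M/N$ is the \textbf{cache rate}.
\item \emph{Delivery.} Every user names a file, and the server broadcasts a message from which all users recover their files. The worst-case length of this message, measured in files, is the \textbf{rate} $R$.
\end{enumerate}
A scheme is \emph{uncoded} if the caches hold subfiles verbatim. It is \emph{symmetric} if, in addition, a user who stores the $j$th subfile of one file stores the $j$th subfile of every file.

\subsection{Optimal schemes and a question on linear subpacketization}
When $t=KM/N$ is an integer, the least rate of an uncoded scheme is
\[
R^*=\frac{\binom{K}{t+1}-\binom{K-\min\{K,N\}}{t+1}}{\binom Kt}\leq\frac{1-M/N}{M/N},
\]
see \cite{mn,wtp,yma}. Thus a fixed cache rate gives a rate that is bounded independently of $K$. The price is that the schemes of \cite{mn,yma} use $F=\binom Kt$ subfiles.

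Do Duc, Shao and Xing \cite{dsx} proved that for $N\geq K$ no symmetric uncoded scheme attains $R^*$ with fewer subfiles. They also showed that a scheme from \cite{szg} has $R/R^*\to1$ and $F=K^{1+o(1)}$, in a range where $M/N\to1$. They then asked the following \cite[Question 5.2]{dsx}.

\begin{question}\label{q:linear}
Can a symmetric uncoded caching scheme have $R/R^*\to1$ while $F=O(K)$?
\end{question}

Some condition on the cache rate is needed for a negative answer, because $t=1$ gives an optimal scheme with $F=K$. We treat the standard regime, in which $M/N$ is fixed. Linear growth is the natural target there. Indeed, for $N\geq K$ an elementary argument gives
\begin{equation}\label{elementary}
RF\geq(1-M/N)K,
\end{equation}
and the issue is whether this can be met up to a constant factor when $R$ is bounded.

\subsection{Earlier bounds and our results}
The closest earlier result is due to Shangguan, Zhang and Ge \cite[Theorem III.3]{szg}. It concerns the placement delivery arrays (PDAs) of \cite{yan}, in which each missing subfile is read off from a single sum of subfiles. A PDA is a $(6,3)$-free triple system, so the theorem of Ruzsa and Szemer\'edi \cite{rs} excludes $F=O(K)$ when $R$ and $M/N$ are constant. Fox's bound in the removal lemma \cite{fox} makes this quantitative: at a fixed cache rate, a PDA with $F=O(K)$ has $R\geq2^{\Omega(\log^*K)}$. In the other direction, $F=K$ is possible with rate $K^\delta$ for any $\delta>0$ \cite{std}.

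A general delivery scheme has no underlying triple system. Even in the linear model of \cite{dsx}, a user may combine all transmissions to obtain one subfile. The bounds for fixed $F$ in \cite{chww} are stated for one-shot delivery, and those in \cite{cksb} are information-theoretic. To our knowledge, no earlier converse excludes constant rate with $F=O(K)$ for general linear delivery, let alone nonlinear delivery.

\medskip

We write $\log^{(i)}$ for the $i$-fold binary logarithm and $\log^*x$ for the least $i$ with $\log^{(i)}x\leq1$. For $0<\rho<1$ and $k\geq1$, put
\[
R_k=R_k(\rho)=\frac{\rho}{(1-\rho^{1/k})^k}.
\]
For $M/N=1-\rho$ we have $R^*\leq R_1<R_2$. Also $R_k\geq\rho\,(k/\ln(1/\rho))^k\to\infty$. For example, $\rho=1/2$ gives $R_1=1$, $R_2\approx5.83$ and $R_3\approx56.9$. Throughout the paper,
\[
n=\min\{K,N\}.
\]
Our first result improves (\ref{elementary}) by an unbounded factor when $R$ is bounded.

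\begin{thm}\label{thm:general}
Fix $0<\rho<1$, and consider symmetric uncoded caching schemes with $M/N\leq1-\rho$ and arbitrary delivery.
\begin{itemize}
\item[(a)] For all $k\geq1$ and $0<\epsilon<1$ there is $c>0$ such that, for all large $n$,
\[
R\leq c\log^{(k-1)}n\quad\text{implies}\quad RF\geq(1-\epsilon)R_k\,n.
\]
\item[(b)] As $n\to\infty$, we have $\max\{R,\,RF/n\}\geq(\log^*n)^{(1-o(1))\log^*n}$.
\end{itemize}
In particular, $R$ and $F/n$ cannot both stay bounded as $n\to\infty$.
\end{thm}

Part (b) is stronger than the bound from \cite{fox} quoted above, even for PDAs. For rates near the optimum we gain a full logarithm.

\begin{thm}\label{thm:near}
Fix $0<\rho<1$ and $0<\epsilon<1$. There is $c>0$ such that, for all large $n$, every symmetric uncoded caching scheme with $M/N\leq1-\rho$, arbitrary delivery and $R\leq(1-\epsilon)R_2$ has
\[
F\geq c\,n\log n.
\]
\end{thm}

Since $R^*\leq R_1<R_2$ when $M/N=1-\rho$, this answers Question~\ref{q:linear} in the negative for every fixed cache rate in $(0,1)$, provided that $N\geq K$. It is enough that $N\log N/K\to\infty$. Smaller libraries and cache rates tending to $0$ or $1$ are not covered.

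For linear delivery, which includes the model of \cite{dsx}, Theorem~\ref{thm:near} is the first in a sequence of bounds that covers every constant rate.

\begin{thm}\label{thm:linear}
Fix $0<\rho<1$, $0<\epsilon<1$ and $k\geq2$. There is $c>0$ such that, for all large $n$, every symmetric uncoded caching scheme with $M/N\leq1-\rho$, linear delivery over any finite field and $R\leq(1-\epsilon)R_k$ has
\[
F\geq c\,n\log^{(k-1)}n.
\]
\end{thm}

We do not use the $(6,3)$-theorem or a regularity lemma. All three results come from inequalities for polymatroids, and these also apply to graphs.

\begin{cor}\label{cor:graphs}
Fix $k\geq2$ and $\alpha>2^{-k-1}$. If the edges of a graph on $\nu$ vertices are partitioned into $t$ induced matchings, each with at least $\alpha\nu$ edges, then $t=O(\nu/\log^{(k-1)}\nu)$.
\end{cor}

Fox \cite{fox} obtained a bound of this shape with $k=O(\log(1/\alpha))$. Fox, Huang and Sudakov \cite{fhs} proved $t=O(\nu/\log\nu)$ for $\alpha>1/5$, and for $\alpha>1/6$ if the graph is nearly regular. Corollary~\ref{cor:graphs} gives this for all graphs once $\alpha>1/8$. We do not recover their additional factor $2^{\Omega(\log^*\nu)}$ for $\alpha$ very close to $1/4$.

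The device of grouping objects by their trace on a small set appears in \cite[Section 4]{fhs}, and we use it repeatedly. Our main new step is Lemma~\ref{lem:split}. It divides the information in a broadcast between two smaller problems and shows that their lower bounds add up to more than the bound we started with.

\subsection{Organization}
Section~\ref{sec:prelim} fixes the model and translates it into polymatroids. Theorems~\ref{thm:general} and~\ref{thm:near} are proved in Sections~\ref{sec:general} and~\ref{sec:near}. Section~\ref{sec:linear} contains the proofs of Theorem~\ref{thm:linear} and Corollary~\ref{cor:graphs}. Open questions are listed in Section~\ref{sec:conclusion}.

\section{Preliminaries}\label{sec:prelim}
We use the following notation.
\begin{itemize}
\item $[F]=\{1,\dots,F\}$, and $\log^{(0)}x=x$.
\item $\exp_0(y)=y$ and $\exp_{i+1}(y)=2^{\exp_i(y)}$.
\item $\E_u$ and $\E_j$ denote averages over a uniformly chosen user and index.
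\end{itemize}

\begin{defi}\label{def:scheme}
A \textbf{symmetric uncoded caching scheme} consists of the following.
\begin{itemize}
\item[(i)] The subfiles $W_{i,j}$, $i\in[N]$, $j\in[F]$, are independent and uniform on a finite alphabet $\Sigma$ with $|\Sigma|\geq2$.
\item[(ii)] Each user $u$ has a set $Q_u\subseteq[F]$ of size $(1-M/N)F$. It stores $W_{i,j}$ if and only if $j\notin Q_u$.
\item[(iii)] For each demand, the server sends a function $X$ of the files which takes at most $|\Sigma|^{RF}$ values. Each user determines its file from $X$ and its cache.
\end{itemize}
The delivery is \textbf{linear} if $\Sigma=\FF^\ell$ for a finite field $\FF$ and some $\ell\geq1$, and each $X$ is an $\FF$-linear map into $\FF^s$ with $s\leq RF\ell$.
\end{defi}

The schemes in \cite{dsx} have linear delivery with $\ell=1$. They are also required to store each subfile equally often, which we do not need. Since $\Sigma$ and $\ell$ are arbitrary, our bounds allow the server to cut the subfiles further during delivery.

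\medskip

A \emph{polymatroid} is a monotone submodular set function $f$ with $f(\emptyset)=0$. Put $f(A\mid D)=f(A\cup D)-f(D)$. We use freely that $f(A\mid D)$ is nonnegative, subadditive in $A$ and nonincreasing in $D$, and that it obeys the chain rule. For a fixed set $Y$, both $A\mapsto f(A\cap Y)$ and $A\mapsto f(A\mid Y)$ are polymatroids.

\begin{defi}\label{def:system}
A \textbf{system} consists of nonempty finite sets $U$ (users) and $J$ (indices), sets $Q_u\subseteq J$ for $u\in U$, and a polymatroid $f$ on $U\times J$ which is at most $1$ on singletons. Its \textbf{rank} is $S=f(U\times J)$. We put
\[
I_u=(U\setminus\{u\})\times Q_u,\qquad x_u=\frac{f(\{u\}\times Q_u\mid I_u)}{|J|}\in[0,1],
\]
and call $\E_u x_u$ the \textbf{density} of the system.
\end{defi}

One should think of $I_u$ as the interference that user $u$ cannot cancel, and of $x_u$ as the fraction of a file that reaches $u$ in spite of it.

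\begin{lem}\label{lem:weights}
Every system has weights $w(u,j)\in[0,1]$, equal to zero for $j\notin Q_u$, such that
\begin{itemize}
\item[(a)] $\E_j w(u,j)=x_u$ for each $u$, and
\item[(b)] $f(\{u\}\times A\mid D)\geq\sum_{j\in A}w(u,j)$ whenever $A\subseteq Q_u$ and $D\subseteq I_u$.
\end{itemize}
Moreover, $S\geq\sum_u x_u$.
\end{lem}

\begin{proof}
Order $J$, and for $j\in Q_u$ put $w(u,j)=f\big((u,j)\mid I_u\cup\{(u,i):i\in Q_u,\ i<j\}\big)$. The chain rule gives (a). It also gives (b), because conditioning on less cannot decrease a term.

Now fix $j$ and apply the chain rule to $\{(u,j):j\in Q_u\}$. The elements preceding $(u,j)$ lie in $I_u$, so (b) gives $S\geq\sum_u w(u,j)$. Average over $j$.
\end{proof}

Given a scheme, choose a set $U$ of $n$ users and a demand in which they request different files. Fix the contents of all other files. Rename the files so that $u\in U$ requests $W_u$, and put $J=[F]$. For $A\subseteq U\times J$, let $W_A$ be the corresponding family of subfiles and let $A^c$ be the complement of $A$. With entropies taken to the base $|\Sigma|$, define
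\[
f(A)=H(X\mid W_{A^c}).
\]
This is the usual polymatroid of a multiple-access channel \cite{th}. We verify the properties that we need.

\begin{lem}\label{lem:caching}
The above data form a system with $S\leq RF$ and density $1-M/N$. Furthermore,
\begin{equation}\label{decode}
f(\{u\}\times A\mid D)=|A|\quad\text{if }A\subseteq Q_u\text{ and }D\subseteq(U\times Q_u)\setminus(\{u\}\times A).
\end{equation}
\end{lem}

\begin{proof}
We have $f(\emptyset)=0$ and $S=H(X)\leq RF$. If $P$ and $D$ are disjoint, independence of the subfiles gives
\[
f(P\mid D)=I(X;W_P\mid W_{(P\cup D)^c})=|P|-H(W_P\mid X,W_{(P\cup D)^c}).
\]
This lies in $[0,|P|]$ and is nonincreasing in $D$. So $f$ is a polymatroid which is at most $1$ on singletons. For $P=\{u\}\times A$ and $D$ as in (\ref{decode}), the family $W_{(P\cup D)^c}$ contains all that $u$ has stored from the requested files. Hence the last entropy vanishes. This proves (\ref{decode}), and so $x_u=|Q_u|/F$.
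\end{proof}

Lemmas~\ref{lem:weights} and~\ref{lem:caching} give the elementary bound mentioned in the introduction:
\begin{equation}\label{basic}
RF\geq\rho n\quad\text{if }M/N\leq1-\rho.
\end{equation}

\begin{rmk}
The proofs below use only one demand, and they use the cache size only through $\E_u|Q_u|\geq\rho F$. This has two consequences.

First, symmetry can be dropped if the library is very large. Take any uncoded placement with $M/N\leq1-\rho-\delta$ and $N\geq K2^{KF}/\delta$, where $\delta>0$. For at least $\delta N$ files, the missing fraction averaged over the users is at least $\rho$. There are only $2^{KF}$ ways to place a file, so $K$ of these files are placed identically. Our three theorems then hold with $n=K$.

Second, the theorems apply to coded distributed computing \cite{li} with $K$ nodes, one reduce function per node and independent uniform intermediate values of equal size. There $F$ is the number of input files, $Q_u$ is the set of files not mapped by node $u$, and $R/K$ is the communication load. Symmetry is built into that model.
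\end{rmk}

\section{Subpacketization levels under arbitrary delivery}\label{sec:general}
This section proves Theorem~\ref{thm:general}. The argument has three steps. Lemma~\ref{lem:split} turns two lower bounds on the rank into a better one, Lemma~\ref{lem:iterate} iterates this, and Lemma~\ref{lem:sharp} chooses the parameters.

Fix a real number $a>1$ and an integer $m\geq1$. Put
\[
\sigma=1-\frac1a,\qquad\gamma=\frac{a^a}{(a-1)^{a-1}}>1,
\]
and for any system put $\Psi=\sum_{u\in U}x_u^a$.

\begin{defi}
Every system is \textbf{$0$-admissible}. For $k\geq1$, a system is \textbf{$k$-admissible} if there is an integer $z\geq m$ with
\begin{equation}\label{admissible}
m^2S\leq z|J|\qquad\text{and}\qquad m\exp_{k-1}(4z)\leq|U|.
\end{equation}
\end{defi}

A $k$-admissible system is clearly $(k-1)$-admissible.

\begin{lem}\label{lem:split}
Let $k\geq1$, $C_1,C_2>0$ and $\eta_1,\eta_2\geq0$. Suppose that
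\begin{itemize}
\item[(i)] every $(k-1)$-admissible system satisfies $S\geq C_1\Psi-\eta_1|U|$, and
\item[(ii)] every $k$-admissible system satisfies $S\geq C_2\Psi-\eta_2|U|$.
\end{itemize}
Then every $k$-admissible system satisfies $S\geq C_3\Psi-\eta_3|U|$, where
\[
C_3=(\gamma C_1)^{1/a}C_2^{\sigma},\qquad\eta_3=\eta_1+\eta_2+\frac{aC_2+3C_3}{m}.
\]
\end{lem}

\begin{proof}
Take a $k$-admissible system, with $z$ as in (\ref{admissible}) and weights $w$ as in Lemma~\ref{lem:weights}. For $B\subseteq U$ and $u\in U$, define
\[
Y(B)=\bigcap_{v\in B}I_v,\qquad d(u,B)=f(Y(B))-f(Y(B)\cap I_u)\geq0,
\]
where $Y(\emptyset)=U\times J$. Given users $v_1,\dots,v_i$ and an index $j$, put
\[
B_i(j)=\{v_l:\ l\leq i,\ j\in Q_{v_l}\}.
\]
We divide the proof into three claims.

\medskip

\textbf{Claim 1.} There are $i<z$ and $v_1,\dots,v_i\in U$ such that
\[
\E_u\E_j\big[\mathbf1(j\in Q_u)\,d(u,B_i(j))\big]\leq|J|/m^2.
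\]
Choose $v_1,\dots,v_z$ independently and uniformly. For every $j$, telescoping gives
\[
\sum_{i=0}^{z-1}\mathbf1(j\in Q_{v_{i+1}})\,d(v_{i+1},B_i(j))=S-f\big(Y(B_z(j))\big)\leq S.
\]
Average over $j$ and over the sample. Some term has mean at most $S/z\leq|J|/m^2$. Since $v_{i+1}$ is uniform and independent of $v_1,\dots,v_i$, Claim 1 follows.

\medskip

Fix such users, and partition $J$ into at most $2^z$ classes $J_B=\{j:B_i(j)=B\}$. Call a class \emph{large} if $|J_B|\geq|J|/(m2^z)$. For a large class, let
\[
G_B=\{u\in U\setminus B:\ d(u,B)\leq|J|/m\}.
\]
For any other class, let $G_B=\emptyset$.

\medskip

\textbf{Claim 2.} At most $3|U||J|/m$ pairs $(u,j)$ have $j\in Q_u$ and $u\notin G_{B_i(j)}$.

The classes that are not large contain at most a fraction $1/m$ of the indices. The sampled users form at most a fraction $z/|U|\leq1/m$ of the users. By Claim 1 and Markov's inequality, at most a fraction $1/m$ of all pairs have $j\in Q_u$ and $d(u,B_i(j))>|J|/m$. This proves Claim 2.

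\medskip

\textbf{Claim 3.} For every nonempty class $J_B$, we have
\begin{equation}\label{perclass}
S\geq\frac{C_3}{|J_B|}\sum_{u\in G_B}\sum_{j\in J_B}x_u^{a-1}w(u,j)-\Big(\eta_1+\eta_2+\frac{aC_2}{m}\Big)|U|.
\end{equation}
This is trivial unless the class is large, so assume that it is. Write $Y=Y(B)$. We form two new systems, both with user set $U$.

The first has indices $J_B$, sets $Q_u\cap J_B$ and polymatroid $A\mapsto f(A\cap Y)$. Denote its rank and its fractions by $S'$ and $x'_u$. Then $S'\leq f(Y)$. As $J_B\subseteq Q_v$ for all $v\in B$, the set $Y$ contains $(U\setminus B)\times J_B$. Hence Lemma~\ref{lem:weights}(b) gives
\begin{equation}\label{first}
x'_u\geq\frac1{|J_B|}\sum_{j\in J_B}w(u,j)\qquad\text{for }u\notin B.
\end{equation}
This system is $(k-1)$-admissible. For $k=1$ there is nothing to check. For $k\geq2$ take $z'=mz2^z$. Then $m^2S'\leq z|J|\leq z'|J_B|$ and $4z'\leq4z^22^z\leq2^{4z}$, so that $m\exp_{k-2}(4z')\leq|U|$.

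The second has indices $J$, sets $Q_u$ and polymatroid $A\mapsto f(A\mid Y)$. Its rank is $S''=S-f(Y)\leq S$, so it is $k$-admissible. For any set $P$, monotonicity and submodularity give
\[
f(P\mid I_u\cup Y)\geq f(P\mid I_u)-f(Y\mid I_u),\qquad f(Y\mid I_u)\leq f(Y\mid Y\cap I_u)=d(u,B).
\]
Taking $P=\{u\}\times Q_u$, we see that its fractions satisfy $x''_u\geq x_u-1/m$ for $u\in G_B$. The function $y\mapsto y^a$ is increasing and $a$-Lipschitz on $[0,1]$, so
\begin{equation}\label{second}
(x''_u)^a\geq x_u^a-a/m\qquad\text{for }u\in G_B.
\end{equation}

Apply (i) to the first system and (ii) to the second. Since $S\geq S'+S''$, we obtain from (\ref{second})
\[
S\geq\sum_{u\in G_B}\big(C_1(x'_u)^a+C_2x_u^a\big)-\Big(\eta_1+\eta_2+\frac{aC_2}{m}\Big)|U|.
\]
For $y,x\geq0$, the weighted arithmetic--geometric mean inequality gives
\[
C_1y^a+C_2x^a\geq(aC_1y^a)^{1/a}\Big(\frac{C_2x^a}{\sigma}\Big)^{\sigma}=C_3\,y\,x^{a-1}.
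\]
Together with (\ref{first}), this proves Claim 3.

\medskip

Finally, multiply (\ref{perclass}) by $|J_B|/|J|$ and sum over the classes. By Lemma~\ref{lem:weights}(a),
\[
\frac1{|J|}\sum_{u\in U}\sum_{j\in J}x_u^{a-1}w(u,j)=\Psi.
\]
Each term of this double sum is at most $1$, and Claim 2 shows that at most $3|U||J|/m$ nonzero terms are absent from our sum. Hence $S\geq C_3\Psi-\eta_3|U|$.
\end{proof}

\begin{lem}\label{lem:iterate}
For all integers $k\geq0$ and $r\geq1$, every $k$-admissible system satisfies
\begin{equation}\label{master}
S\geq\gamma^{k(1-\sigma^r)}\sum_{u\in U}x_u^a-\frac{(a+3)\gamma^k(r+1)^k}{m}\,|U|.
\end{equation}
\end{lem}

\begin{proof}
Put $\beta=(a+3)\gamma^k/m$. We show by induction on $h\leq k$ that $h$-admissible systems satisfy
\[
S\geq\gamma^{h(1-\sigma^r)}\Psi-\big((r+1)^h-1\big)\beta|U|.
\]
For $h=0$, Lemma~\ref{lem:weights} gives $S\geq\sum_ux_u\geq\Psi$.

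Let $h\geq1$, and write the bound for $h-1$ as $S\geq C\Psi-\eta|U|$. We claim that for $0\leq i\leq r$, all $h$-admissible systems satisfy
\[
S\geq C\gamma^{1-\sigma^i}\Psi-\big((i+1)\eta+i\beta\big)|U|.
\]
This holds for $i=0$ because such systems are $(h-1)$-admissible. To pass from $i$ to $i+1$, use Lemma~\ref{lem:split} with $C_1=C$ and $C_2=C\gamma^{1-\sigma^i}$. It gives $C_3=C\gamma^{1-\sigma^{i+1}}$. As $C_2,C_3\leq\gamma^k$, the error grows by at most $\eta+\beta$. The case $i=r$ is the required bound for $h$.
\end{proof}

\begin{lem}\label{lem:sharp}
For $0<\rho<1$, $0<\epsilon<1$ and $k\geq1$, there is $c>0$ with the following property. If a system has density at least $\rho$ and $|U|$ is large enough in terms of $\rho,\epsilon,k$, then
\[
S\leq c\,|J|\log^{(k-1)}|U|\quad\text{implies}\quad S\geq(1-\epsilon)R_k(\rho)\,|U|.
\]
\end{lem}

\begin{proof}
Take $a=1/(1-\rho^{1/k})$, so that $\sigma=\rho^{1/k}$. Since $\gamma\sigma^a=a-1=\sigma/(1-\sigma)$, we have
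\[
\gamma^k\rho^a=(\gamma\sigma^a)^k=R_k.
\]
By convexity, $\Psi\geq\rho^a|U|$. Choose $r$, and then $m\geq2$, so large that the right side of (\ref{master}) is at least $(1-\epsilon)R_k|U|$.

It remains to check admissibility. Let $z=\lfloor\frac14\log^{(k-1)}(|U|/m)\rfloor$. The second inequality in (\ref{admissible}) holds. For large $|U|$ we have $z\geq(\log^{(k-1)}|U|)/(8m)\geq m$, so the first one holds with $c=1/(8m^3)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
The system in Lemma~\ref{lem:caching} has $|U|=n$, $|J|=F$, $S\leq RF$ and density at least $\rho$. So (a) follows from Lemma~\ref{lem:sharp}.

For (b), put $L=\log^*n$. We may assume that $L$ is large and that $R\leq L^L$. Choose
\[
k=L-\lceil\sqrt L\rceil,\qquad a=k,\qquad r=k^2,\qquad m=2^{L^2},\qquad z=m^2L^L.
\]
Then $m^2S\leq zF$. Also $m\leq4z\leq2^{3L^2}\leq\exp_{\lceil\sqrt L\rceil-1}(1)$. Using $y^2\leq2^y$ for $y\geq4$, we get
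\[
m\exp_{k-1}(4z)\leq\exp_k(4z)\leq\exp_{L-1}(1)<n.
\]
Thus the system is $k$-admissible. We have $k\leq\gamma\leq ek$ and $k\sigma^r\leq ke^{-k}\leq1$. Now (\ref{master}) gives
\[
\frac{RF}{n}\geq k^{k-1}\rho^k-(k+3)(ek)^k(k^2+1)^k\,2^{-L^2}.
\]
The first term is $L^{(1-o(1))L}$ and the second tends to zero.
\end{proof}

\section{Near-optimal schemes}\label{sec:near}
We now prove Theorem~\ref{thm:near}, which says that $R\leq(1-\epsilon)R_2$ forces $F=\Omega(n\log n)$. In Section~\ref{sec:general} we sampled users and grouped the indices. Here we sample indices and group the users.

We work with the system of Lemma~\ref{lem:caching}. For $B\subseteq J$ and $j\in J$, put
\[
g(B)=f(U\times B),\qquad\Delta(j\mid B)=g(B\cup\{j\})-g(B).
\]
Order the users and define
\[
e_B(v,j)=f\big((v,j)\mid(U\times B)\cup\{(u,j):u<v\}\big).
\]
These numbers are nonnegative, and the chain rule gives
\begin{equation}\label{esum}
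\sum_{v\in U}e_B(v,j)=\Delta(j\mid B).
\end{equation}
The next lemma refines the acyclic, or virtual user, argument of \cite{wtp,yma,dsx}. It locates the information needed by a few users inside the contribution of a small set of indices.

\begin{lem}\label{lem:local}
Let $B'\subseteq B\subseteq J$ and $G\subseteq J$. If $v_1,\dots,v_r$ are distinct users with $B'\subseteq Q_{v_l}$ for all $l$, then
\[
g(B)-g(B')\geq\sum_{l=1}^r|G\cap Q_{v_1}\cap\dots\cap Q_{v_l}|-r|B|-r\sum_{l=1}^r\sum_{j\in G}e_B(v_l,j).
\]
\end{lem}

\begin{proof}
Put $T=U\times B$, $V_l=\{v_1,\dots,v_l\}$ and
\[
A_l=(G\cap Q_{v_1}\cap\dots\cap Q_{v_l})\setminus B,\quad P_l=\{v_l\}\times A_l,\quad D_l=(U\times B')\cup\big((U\setminus V_l)\times A_l\big).
\]
We have a chain of sets
\[
U\times B'\subseteq D_r\subseteq D_r\cup P_r\subseteq D_{r-1}\subseteq\dots\subseteq D_1\subseteq D_1\cup P_1.
\]
Along it, $f(T\mid\cdot)$ is nonincreasing and nonnegative, and it starts at $g(B)-g(B')$. Therefore
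\[
g(B)-g(B')\geq\sum_{l=1}^r\big[f(T\mid D_l)-f(T\mid D_l\cup P_l)\big]=\sum_{l=1}^r\big[f(P_l\mid D_l)-f(P_l\mid D_l\cup T)\big].
\]
By (\ref{decode}), $f(P_l\mid D_l)=|A_l|$. By subadditivity and monotonicity, followed by the chain rule in the fixed order of the users,
\[
f(P_l\mid D_l\cup T)\leq\sum_{j\in A_l}f\big(V_l\times\{j\}\mid T\cup((U\setminus V_l)\times\{j\})\big)\leq\sum_{j\in A_l}\sum_{v\in V_l}e_B(v,j).
\]
Summing over $l$ gives the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:near}]
For an integer $r\geq1$, put
\[
h(y)=1+y+\dots+y^{r-1},\qquad\varphi(q)=q\,h(\sqrt q)^2.
\]
The function $\varphi$ is a sum of powers of $q$ with exponents at least $1$, so it is increasing and convex. As $r\to\infty$, it tends to $R_2(q)$ for $0<q<1$. Fix $r$ and $0<\delta<\rho$ with
\begin{equation}\label{choice}
\varphi(\rho-\delta)\geq(1-\epsilon/2)R_2.
\end{equation}

Let $z=\lfloor\frac12\log n\rfloor$, and let $Z$ be the set formed by $z$ independent uniform indices. Put two users $u,v$ in the same class if $Q_u\cap Z=Q_v\cap Z$. There are at most $\sqrt n$ classes. Let $p(u,j)$ be the fraction of users $v$ in the class of $u$ for which $j\in Q_v$.

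Choose users $u_1,\dots,u_r$ uniformly, independently of each other and of $Z$. For $0\leq i\leq r$, put
\[
B_i=Z\cap Q_{u_1}\cap\dots\cap Q_{u_i},\qquad G_i=\{j\in J:\ p(u_l,j)\geq\delta\text{ for all }l\leq i\}.
\]

\textbf{Claim 1.} $\E\sum_{j\in G_i}\Delta(j\mid B_i)\leq\delta^{-r}FS/z$.

Fix $A\subseteq J$, and let $Z_s$ be the set formed by the first $s$ sampled indices. The numbers
\[
\E\big[g(Z_{s+1}\cap A)-g(Z_s\cap A)\big]=\frac1F\,\E\sum_{j\in A}\Delta(j\mid Z_s\cap A)
\]
are nonincreasing in $s$ and have sum at most $S$. Hence $\E\sum_{j\in A}\Delta(j\mid Z\cap A)\leq FS/z$.

Apply this with $A=Q_{u_1}\cap\dots\cap Q_{u_i}$. Now condition on $Z$ and on the classes of $u_1,\dots,u_i$. These determine $B_i$ and $G_i$, and the conditional probability that $j\in A$ is $\prod_{l\leq i}p(u_l,j)$. This product is at least $\delta^r$ on $G_i$, which proves Claim 1.

\medskip

\textbf{Claim 2.} For $1\leq i\leq r$, we have
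\[
\E\big[g(B_{i-1})-g(B_i)\big]\geq\E\sum_{j\in G_{i-1}}\sum_{l=1}^rp(u_i,j)^l-rz-\frac{r^2\delta^{-r}FS}{zn}-\frac{r^3F}{\sqrt n}.
\]
Draw $v_1,\dots,v_r$ independently and uniformly from the class of $u_i$. Then $B_i\subseteq Q_{v_l}$ for all $l$. The expected reciprocal of the size of this class is the number of classes divided by $n$. So two of the $v_l$ coincide with probability at most $r^2/\sqrt n$.

Apply Lemma~\ref{lem:local} with $B=B_{i-1}$, $B'=B_i$ and $G=G_{i-1}$. If two users coincide, its inequality holds trivially after $rF$ is subtracted from the right side. Given $Z$ and $u_1,\dots,u_i$, the probability that $j\in Q_{v_1}\cap\dots\cap Q_{v_l}$ is $p(u_i,j)^l$. Given only $Z$ and $u_1,\dots,u_{i-1}$, each $v_l$ is uniform on $U$. Hence (\ref{esum}) and Claim 1 give
\[
\E\sum_{j\in G_{i-1}}e_{B_{i-1}}(v_l,j)\leq\frac{\delta^{-r}FS}{zn}.
\]
Taking expectations proves Claim 2.

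\medskip

For fixed $Z$ and $j$, put
\[
\theta=\E_u\mathbf1(p(u,j)\geq\delta),\qquad q=\E_u\big[p(u,j)\mathbf1(p(u,j)\geq\delta)\big].
\]
Given $Z$, the event $j\in G_{i-1}$ has probability $\theta^{i-1}$ and is independent of $u_i$. Sum Claim 2 over $i$ and divide by $F$. The left sides telescope to at most $S\leq RF$, so
\begin{equation}\label{summed}
R\geq\E_Z\E_j\Big[h(\theta)\sum_{l=1}^r\E_u\,p(u,j)^l\Big]-\frac{r^2z}{F}-\frac{r^3\delta^{-r}S}{zn}-\frac{r^4}{\sqrt n}.
\end{equation}

\textbf{Claim 3.} The expectation in (\ref{summed}) is at least $\varphi(\rho-\delta)$.

If $\theta>0$, Jensen's inequality gives $\E_u\,p(u,j)^l\geq\theta(q/\theta)^l$. By the Cauchy--Schwarz inequality, the expression in brackets is then at least
\[
q\,h(\theta)\,h(q/\theta)\geq q\,h(\sqrt q)^2=\varphi(q).
\]
If $\theta=0$, then $q=0$ and the same lower bound holds. Since $\E_j\E_u\,p(u,j)\geq\rho$, we have $\E_jq\geq\rho-\delta$. Claim 3 follows because $\varphi$ is convex and increasing.

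\medskip

Now suppose that $R\leq(1-\epsilon)R_2$. By (\ref{basic}) we have $F\geq\rho n/R_2$, so $r^2z/F+r^4/\sqrt n\leq\epsilon R_2/4$ for large $n$. From (\ref{choice}), (\ref{summed}) and Claim 3, we obtain
\[
\frac{r^3\delta^{-r}S}{zn}\geq\frac{\epsilon R_2}{4}.
\]
As $S\leq R_2F$, this gives $F\geq\epsilon\delta^rzn/(4r^3)$, and the proof is complete.
\end{proof}

\section{Linear delivery and induced matchings}\label{sec:linear}
Theorem~\ref{thm:linear} asserts that for linear delivery, $R\leq(1-\epsilon)R_k$ forces $F=\Omega(n\log^{(k-1)}n)$. We deduce it from Lemma~\ref{lem:sharp} by exchanging users and indices. This is an instance of a familiar fact: a linear index code is described by a low-rank matrix \cite{bbjk}, and that matrix can be transposed.

\begin{lem}\label{lem:dual}
A symmetric uncoded caching scheme with linear delivery gives a system with $F$ users, $n$ indices, rank at most $RF$ and density $1-M/N$.
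\end{lem}

\begin{proof}
Choose $U$ and the demand as in Section~\ref{sec:prelim}, and set all other files to zero. Then
\[
X=\sum_{(v,i)\in U\times J}\Gamma_{v,i}W_{v,i}
\]
for some $s\times\ell$ matrices $\Gamma_{v,i}$. Let $j\in Q_u$. On inputs supported on $U\times Q_u$, the cache of $u$ is zero, so $X$ determines $W_{u,j}$. Both are linear in the input. Hence there is an $\ell\times s$ matrix $\Lambda_{u,j}$ such that, for $(v,i)\in U\times Q_u$,
\begin{equation}\label{matrices}
\Lambda_{u,j}\Gamma_{v,i}=\begin{cases}\mathrm{Id}&\text{if }(v,i)=(u,j),\\0&\text{otherwise.}\end{cases}
\end{equation}
For $j\notin Q_u$, put $\Lambda_{u,j}=0$.

The new system has user set $J$, index set $U$ and sets $Q_j^*=\{u:j\in Q_u\}$. For $A\subseteq J\times U$, let $f^*(A)$ be $1/\ell$ times the dimension of the span of the rows of all $\Lambda_{u,j}$ with $(j,u)\in A$. This polymatroid is at most $1$ on singletons and has rank at most $s/\ell\leq RF$.

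Fix $j$, and consider the linear map $y\mapsto(y\Gamma_{v,j})_{v\in Q_j^*}$ on row vectors. By (\ref{matrices}), it sends the rows of the matrices $\Lambda_{u,j}$, $u\in Q_j^*$, to a basis of $\FF^{\ell|Q_j^*|}$. It sends the rows of $\Lambda_{u,i}$ to zero whenever $u\in Q_j^*$ and $i\neq j$. Therefore
\[
f^*\big(\{j\}\times Q_j^*\mid(J\setminus\{j\})\times Q_j^*\big)=|Q_j^*|.
\]
So the density is $\E_j|Q_j^*|/n=1-M/N$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:linear}]
By (\ref{basic}) we have $F\geq\rho n/R_k$, so $F$ is large when $n$ is. The system in Lemma~\ref{lem:dual} has $F$ users and rank at most $RF<(1-\epsilon/2)R_kF$. Apply Lemma~\ref{lem:sharp} with $\epsilon/2$, and let $c'$ be its constant. The conclusion of that lemma fails, so its hypothesis on the rank fails as well. Thus
\[
R_kF\geq RF>c'\,n\log^{(k-1)}F.
\]
Since $k\geq2$, we have $\log^{(k-1)}F\geq\frac12\log^{(k-1)}n$ for large $n$. Take $c=c'/(2R_k)$.
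\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:graphs}]
Let $M_1,\dots,M_t$ be the matchings. We take the vertices as users and $[t]$ as the set of indices. Let $Q_u$ consist of those $j$ for which $M_j$ covers $u$, and for $j\in Q_u$ let $\pi(u,j)$ be the partner of $u$ in $M_j$. Put
\[
f(A)=\big|\{\pi(u,j):\ (u,j)\in A,\ j\in Q_u\}\big|.
\]
This defines a system of rank at most $\nu$.

For fixed $u$, the vertices $\pi(u,j)$ are the distinct neighbours of $u$. None of them equals $\pi(v,i)$ with $v\neq u$ and $i\in Q_u\cap Q_v$. Otherwise $M_i$ would cover both $u$ and this neighbour without containing the edge between them, although $M_i$ is induced. Hence $x_u=\deg(u)/t$, and the density is at least $2\alpha$.

Choose $\rho$ with $2^{-k}<\rho<\min\{2\alpha,1\}$. Then $\rho^{1/k}>1-\rho^{1/k}$, so $(1-\epsilon)R_k(\rho)>1$ for some $\epsilon>0$. The rank is at most $\nu$, so for large $\nu$ Lemma~\ref{lem:sharp} forces $\nu>c\,t\log^{(k-1)}\nu$.
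\end{proof}

\section{Conclusion}\label{sec:conclusion}
We have shown that for $N\geq K$ and a fixed cache rate in $(0,1)$, symmetric uncoded caching at constant rate needs superlinear subpacketization, whatever the server transmits. The obstruction found in \cite{szg} for PDAs is therefore a property of the placement and cannot be removed by better codes. In the same regime, asymptotically optimal schemes need $F=\Omega(K\log K)$, which answers the question of \cite{dsx} there. We do not claim that these growth rates are tight. The following questions are not settled by our methods.

\begin{question}
Does Theorem~\ref{thm:linear} hold for nonlinear delivery when $k\geq3$? Theorem~\ref{thm:near} is the case $k=2$.
\end{question}

\begin{question}
Let $N\geq K$ and let the cache rate be fixed in $(0,1)$. Does $R/R^*\to1$ force $F\geq K^{1+c}$ for some $c>0$ in every symmetric uncoded scheme?
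\end{question}

\begin{question}
What is the answer to Question~\ref{q:linear} when the cache rate is fixed and the number of files stays bounded?
\end{question}

\end{document}
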